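# Estimating the whole preferential attachment function from one snapshot when the growth schedule is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric methods that measure the preferential attachment function $A_k$ from one network snapshot read it off the degree distribution. They presuppose that nodes and edges arrived in constant proportion, and they have no guarantee at the largest degrees. We remove both limitations by using the way nodes are linked. In our setting the order in which nodes and edges arrive is unknown and may react to the network's past. We assume only that long runs of one kind of arrival are unlikely. First, we show that the mean number of edges that a degree $k$ node has received from nodes of in-degree zero is asymptotically proportional to $A_k$, simultaneously for all large observed degrees up to the maximum. This holds for a class of functions containing $k^\alpha$, $0<\alpha\le1$, and for every rule of choosing edge sources, provided such edges form a positive fraction of the network. Second, when edges are sent by the newest node, as in citation networks, we estimate each $A_k$ at the optimal rate $T^{-1/2}$ after $T$ steps, uniformly over arrival orders. For these networks the two methods together recover the attachment function uniformly over all observed degrees.

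## 1 Introduction

Under preferential attachment (PA), a node of degree $k$ attracts each new edge with probability proportional to a number $A_k$ [3, 17]. The shape of the function $k\mapsto A_k$ says how strongly success breeds success in a network. It can be measured directly when the edges carry dates [11, 14, 15]. Many datasets, however, record only the final network $G_T$.

Pham, Sheridan and Shimodaira [16] studied the nonparametric estimation of $A_k$ from $G_T$ in their Simple Growth (SG) model, where step $t$ adds a node with probability $p(t)$ and an edge otherwise. Write $n_k$ for the number of nodes of in-degree $k$ in $G_T$. They start from the estimator

$$\hat A^{\rm baseline}_k=\frac{\sum_{j>k}n_j}{n_k},\tag{1}$$

proposed for trees by Gao et al. [8]. They found that it collapses at large $k$, named this the waterfall artefact, and gave a correction based on simulation. Both (1) and the correction rest on an essentially constant node rate $p(t)$. In each of the three dated networks that they examined, the node rate was far from constant. They concluded that removing the artefact might be impossible when $p(t)$ varies.

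The degree distribution offers no obvious way out. Every positive distribution $(\mu_k)$ solves the constant-rate equations of [16] with $A_k\propto\sum_{j>k}\mu_j/\mu_k$. A distortion caused by a changing node rate is therefore read as a different PA function.

We show that the links in the snapshot overcome this difficulty. The node rate need not be known, convergent or smooth, and it may depend on the network.

Our first result, Theorem 1, removes the waterfall. Let $U_k$ be the number of edges of $G_T$ that go from a node of in-degree $0$ to a node of in-degree $k$. We replace the numerator of (1) and set

$$\tilde A_k=\frac{U_k}{n_k}.\tag{2}$$

A node that has received no edge is probably young, so the edges it has sent are recent. These edges can stand in for a second snapshot. We prove that $\tilde A_k/A_k$ is asymptotically the same for all large observed $k$, including degrees held by a single node.

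Our second result, Theorem 2, treats fixed degrees in citation networks. The numbers of short paths with prescribed degrees satisfy linear relations that involve $A$ but not the node rate. These relations determine $A$ in a Lipschitz manner. The resulting estimator has error $O(T^{-1/2})$, a rate that the complete history cannot improve. Theorem 3 joins the two estimators into one that is uniformly consistent over every degree in the snapshot.

## 2 Model and Proposed Methods

Section 2.1 defines the model. Sections 2.2 and 2.3 treat large and fixed degrees, and Section 2.4 combines them. The theorems are derived here from four lemmas, which are proved in the appendices.

### 2.1 Simple Growth with an unknown schedule

Degree always means in-degree. The network $G_1$ has two isolated nodes. Step $t$ turns $G_t$ into $G_{t+1}$. A *node step* adds an isolated node, and an *edge step* adds a directed edge. The kind of step, and the source in an edge step, are chosen by an arbitrary randomized rule that may use the whole past. We call this rule the *schedule*.

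Once the source is chosen, a node of degree $k$ becomes the destination with probability $A_k/H(t)$. Here $H(t)$ is the sum of the attachment values of the $N(t)$ nodes of $G_t$. Loops and parallel edges are allowed. In a *citation schedule*, the source is always the newest node. We observe $G_T$ as an unlabelled directed graph.

Fix an integer $\Lambda\ge2$. We always assume:

- **(a)** $A_0=1$, and $\Lambda^{-1}\le A_k\le\Lambda(k+1)$ for all $k$.
- **(b)** For every $t$, given the history up to $G_t$, the next $\Lambda$ steps include both kinds of step with probability at least $1/2$.

For suitable $\Lambda$, assumption (b) covers the SG model with any node rate bounded away from $0$ and $1$. It also covers any deterministic node–edge sequence with bounded runs. For large degrees we add:

- **(c)** $A_k$ is non-decreasing, $A_{k+1}-A_k$ tends to a finite limit $a\ge0$, and $A_k/\log k\to\infty$.

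Examples are $\max(k,1)^\alpha$ with $0<\alpha\le1$, increasing affine functions, and all concave functions that outgrow $\log k$.

The positive constants $c$ and $C$ may change between occurrences. They never depend on $T$ or on the schedule. All limits as $T\to\infty$ are uniform over schedules satisfying (b).

### 2.2 A formula without the waterfall

We analyse (2) in continuous time, in the manner of [2, 18]. Let $\xi_{v,j}$ be independent standard exponential variables. Node $v$ is born at time $b_v$ and stays at degree $j$ for a time $\xi_{v,j}/A_j$. Node steps take no time. In an edge step we choose the source and then wait until some degree increases, which determines the destination. By memorylessness this produces the model above.

Let $\tau_t$ be the time at which $G_t$ is formed, and put $\tau=\tau_T$. Let $D_v(r)$ be the degree of $v$ at time $r$, taken to be $0$ before its birth. Node $v$ receives its first edge at time $b'_v=b_v+\xi_{v,0}$. For $\tau_t<r\le\tau_{t+1}$, let $u(r)$ be the source of step $t$. Define

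$$Z_s(r)=\mathbf 1\{b'_{u(r)}>s\},\qquad c_T=\int_0^\tau Z_\tau(r)\,e^{-a(\tau-r)}\,dr,\qquad U=\sum_kU_k .$$

An edge created at time $r\le\tau$ is counted in $U$ exactly when $Z_\tau(r)=1$. Note that $Z_s$ is non-increasing in $s$. The first lemma says that the counted edges are recent, and that a small change in the observation time has little effect on them.

**Lemma 1.** *Assume (a)–(c). For each $\delta>0$ there are $M>0$ and $\eta\in(0,1]$ such that, for large $T$, with probability at least $1-\delta$,*

$$\int_0^{(\tau-M)_+}Z_{\tau-1}\,dr\le\delta\qquad\text{and}\qquad\int_0^\tau(Z_{\tau-\eta}-Z_{\tau+\eta})\,dr\le\delta.\tag{3}$$

*There is also $c_\delta>0$ such that $\mathbb P(U\ge\delta T,\ c_T<c_\delta)\to0$.*

Let $(\mathcal G_r)$ be the filtration generated by the history up to time $r$ together with all the first waiting times $\xi_{v,0}$. For fixed $s$, the process $Z_s$ is $\mathcal G$-predictable. After $b'_v$, the degree $D_v$ still jumps at rate $A_{D_v}$ in this filtration. For a $\{0,1\}$-valued process $Z$ and an observed degree $k$, put

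$$\bar U_k[Z]=\frac1{n_kA_k}\sum_{v:D_v(\tau)=k}\int_{(b'_v,\tau]}Z\,dD_v,\qquad f_k(r)=\frac1{n_kA_k}\sum_{v:D_v(\tau)=k}A_{D_v(r)}\mathbf 1\{r>b'_v\}.$$

Since $A$ is non-decreasing, $0\le f_k(r)\le1$ for $r\le\tau$.

The nodes in these sums are selected by their final degree, so the sums cannot be compared by a direct martingale argument. The second lemma shows that this selection causes no asymptotic bias.

**Lemma 2.** *Assume (a)–(c). Fix $\eta\in(0,1]$ and a sequence $k_T\to\infty$. For each multiple $s\ge0$ of $\eta$, let $Z^{(s)}$ be a $\mathcal G$-predictable $\{0,1\}$-valued process. Let $Z$ be the one with $s=\eta\lfloor\tau/\eta\rfloor$, and suppose that $\int_0^\tau Z\,dr$ is bounded in probability. Then*

$$\max_{k\ge k_T:\,n_k>0}\Big|\bar U_k[Z]-\int_0^\tau Zf_k\,dr\Big|\to0$$

*in probability. Also, with probability tending to one, $n_k>0$ for all $2\le k\le\sqrt{\log T}$.*

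A maximum over an empty set is taken to be zero.

**Theorem 1.** *Assume (a)–(c). For every $\delta>0$ and every sequence $k_T\to\infty$, however slow,*

$$\sup_{\rm schedules}\ \mathbb P\Big(U\ge\delta T\ \text{ and }\ \inf_{\lambda>0}\ \max_{k\ge k_T:\,n_k>0}\Big|\frac{\lambda\tilde A_k}{A_k}-1\Big|>\delta\Big)\to0 .$$

The factor $\lambda$ is the usual scale ambiguity of a PA function. The condition $U\ge\delta T$ can be checked on the snapshot. Nothing else is required of the sources.

*Proof.* All $o_P(1)$ terms below are uniform over observed $k\ge k_T$. We first identify $f_k$. Fix $M$ and put

$$g_k(r)=\bar U_k[\mathbf 1_{(r,\infty)}]=\frac1{n_kA_k}\sum_{v:D_v(\tau)=k}\big(k-\max(D_v(r),1)\big).$$

Apply Lemma 2 to $Z^{(s)}=\mathbf 1_{(s-x,\infty)}$ for the finitely many multiples $x$ of $\eta$ in $[0,M+1]$. This gives

$$g_k(r)=\int_r^\tau f_k+o_P(1)\tag{4}$$

at the points $r=s-x$. Equation (4) also holds at $r=\tau$. The function $g_k$ is monotone, the integral is $1$-Lipschitz in $r$, and $\eta$ is arbitrary. Hence (4) holds uniformly on $[\tau-M,\tau]$.

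By (c), for each $\zeta>0$ there is $C_\zeta$ such that

$$|A_k-A_j-a(k-j)|\le\zeta(k-j)+C_\zeta\qquad(0\le j\le k).$$

Averaging over the nodes of final degree $k$ gives $|1-f_k-ag_k|\le\zeta g_k+(C_\zeta+A_1)/A_k$. Together with (4), this yields $f_k(r)=1-a\int_r^\tau f_k+o_P(1)$. By Gronwall's inequality,

$$\sup_{\tau-M\le r\le\tau}\big|f_k(r)-e^{-a(\tau-r)}\big|=o_P(1).\tag{5}$$

Now fix $\delta'>0$, take $M$ and $\eta$ from Lemma 1 for $\delta'$, and let $s=\eta\lfloor\tau/\eta\rfloor$. We have

$$Z_{\tau+\eta}\le Z_{s+\eta}\le Z_\tau\le Z_s\le Z_{\tau-\eta}\le Z_{\tau-1}.$$

Since $\bar U_k$ omits only the first edge received by each node,

$$\bar U_k[Z_{s+\eta}]\le\tilde A_k/A_k\le\bar U_k[Z_s]+1/A_k .$$

Lemma 1 shows that $\int_0^\tau Z_{\tau-1}$ is bounded in probability, so Lemma 2 applies to both bounds. On the event (3) for $\delta'$, both lie within $\delta'+o_P(1)$ of $\int_0^\tau Z_\tau f_k$. By (3) and (5), this integral lies within $\delta'+o_P(1)$ of $c_T$. As $\delta'$ is arbitrary,

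$$\tilde A_k/A_k=c_T+o_P(1).$$

Take $\lambda=1/c_T$ and use the last assertion of Lemma 1. ∎

### 2.3 Estimation at rate $T^{-1/2}$

In this section we consider citation schedules and do not assume (c). Fix $K\ge2$. The unknown vector $A=(A_0,\dots,A_K)$ lies in

$$\mathcal A=\{1\}\times[\Lambda^{-1},\Lambda(K+1)]^K .$$

A *word* is a sequence $w=(k_1,\dots,k_r)$ of letters from $\{0,\dots,K\}$ in which only the last letter may be $0$ and at most one letter exceeds $1$. Let $\mathcal W_L$ be the set of words of length at most $L$. Let $X_w(t)$ count the paths $v_1\leftarrow\dots\leftarrow v_r$ in $G_t$ whose nodes are distinct and have degrees $k_1,\dots,k_r$. Parallel edges give different paths. We regard $X(t)$ as a row vector indexed by $\mathcal W_L$, with Euclidean norm $|\cdot|$. Constants may now depend on $K$, $L$ and $\Lambda$, but not on $A$.

Write $w^i$ for $w$ with its $i$th letter raised by one. An edge that lands on $v_i$ changes $w$ into $w^i$. If it lands on $v_r$, it also creates a longer path that ends at the newest node. This leads to the matrix $Q_A$ defined on basis vectors by

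$$\mathbf e_wQ_A=\sum_{i=1}^rA_{k_i}(\mathbf e_{w^i}-\mathbf e_w)+A_{k_r}\mathbf e_{(w^r,0)},\tag{6}$$

where vectors indexed outside $\mathcal W_L$ are zero. A sequence that has left $\mathcal W_L$ under these moves cannot return.

Each off-diagonal term of (6) raises the sum of the letters by one. Thus $Q_A$ is triangular with diagonal entries at most $-1/\Lambda$, and $\|e^{sQ_A}\|\le Ce^{-cs}$ for $s\ge0$. With $\mathbf e=\mathbf e_{(0)}$, put

$$P_A(s)=\mathbf e\,e^{sQ_A},\qquad V_A={\rm span}\{\mathbf eQ_A^i:i\ge0\}={\rm span}\{P_A(s):s\ge0\}.$$

The coordinates of $P_A(s)$ do not depend on $L$. Our estimator is

$$\hat A\in\arg\min\big\{{\rm dist}(X(T),V_B):\ B\in\mathcal A\cap T^{-1}\mathbb Z^{K+1}\big\}.\tag{7}$$

It involves no estimate of the node rate. The reason is that, to first order, the schedule affects $X(T)$ only through a mixing measure. Let $\mathcal M_\kappa$ be the set of measures on $[0,\infty)$ that have total mass at most $2$ and give mass at least $\kappa$ to $[\kappa,1/\kappa]$.

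**Lemma 3.** *Assume (a), (b) and a citation schedule. There is a random measure $\nu_T$ such that*

$$\mathbb E\Big|\frac{X(T)}T-\int P_A\,d\nu_T\Big|\le CT^{-1/2}.$$

*For some $\kappa\in(0,1)$ depending only on $\Lambda$, we have $\mathbb P(\nu_T\notin\mathcal M_\kappa)\le Ce^{-cT}$.*

For example, under every citation schedule satisfying (b),

$$A_1\big[X_{10}-X_1+(1-2A_2)X_{11}\big]+A_2\big[X_{20}+(1-A_1)X_{21}\big]+(2A_2-A_1)(A_2-1)X_{12}=O_P(\sqrt T),$$

although each count has order $T$. Indeed, by (6) the column $F$ of these coefficients satisfies $Q_AF=-(A_1+A_2)F$ and $\mathbf eF=0$, so $P_A(s)F=0$ for all $s$.

The next lemma shows that such relations determine $A$, whatever the mixing measure.

**Lemma 4.** *For every $\kappa\in(0,1)$ there are $L_0$ and $C$, depending on $K$, $\Lambda$ and $\kappa$, such that for $L\ge L_0$, all $A,B\in\mathcal A$ and all $\nu\in\mathcal M_\kappa$,*

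$$|A-B|\le C\,{\rm dist}\Big(\int P_A\,d\nu,\ V_B\Big).$$

**Theorem 2.** *For every $K\ge2$ there are $L$ and $C(K,\Lambda)$ such that, for all $T$, all PA functions satisfying (a) and all citation schedules satisfying (b),*

$$\mathbb E\max_{k\le K}|\hat A_k-A_k|\le C(K,\Lambda)\,T^{-1/2}.$$

*Proof.* Take $\kappa$ from Lemma 3 and $L=L_0$ from Lemma 4. Let $x=\int P_A\,d\nu_T$. Some grid point $B$ satisfies $|B-A|\le C/T$. Duhamel's formula gives $\sup_s|P_A(s)-P_B(s)|\le C/T$, so ${\rm dist}(x,V_B)\le C/T$. Since $\hat A$ is a minimizer,

$${\rm dist}(x,V_{\hat A})\le2|X(T)/T-x|+C/T .$$

When $\nu_T\in\mathcal M_\kappa$, Lemma 4 bounds $|\hat A-A|$ by a constant times the right side. Otherwise $|\hat A-A|\le C$. Taking expectations and using Lemma 3 finishes the proof. ∎

The rate is optimal even when the whole history is observed. Multiplying $A_1$ by $1+T^{-1/2}$ changes the law of each destination by $O(1/T)$ in Kullback–Leibler divergence. It therefore changes the law of the history by $O(1)$, and Le Cam's two-point bound applies.

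### 2.4 Estimating the whole function

Choose $K_T\to\infty$ so slowly that $K_T\le\sqrt{\log T}$ and $C(K_T,\Lambda)\le T^{1/4}$ for large $T$. Compute $\hat A$ with $K=K_T$, and define

$$A^*_k=\hat A_k\quad(k\le K_T),\qquad A^*_k=\hat A_{K_T}\,\frac{\tilde A_k}{\tilde A_{K_T}}\quad(k>K_T).$$

An undefined ratio may be given any value.

**Theorem 3.** *Assume (a)–(c). Uniformly over citation schedules,*

$$\max_{k:\,n_k>0}\Big|\frac{A_k^*}{A_k}-1\Big|\to0\quad\text{in probability.}$$

*Proof.* Theorem 2 covers $k\le K_T$. The $(1,0)$ coordinate of $P_A(s)$ is non-negative, and it is bounded away from zero on $[\kappa,1/\kappa]$. Lemma 3 with $K=L=2$ therefore gives a $\delta>0$ such that $U\ge X_{10}(T)\ge\delta T$ with probability tending to one. By Lemma 2, degree $K_T$ is observed with probability tending to one. Theorem 1 with $k_T=K_T$ now shows that $\tilde A_k/\tilde A_{K_T}=(1+o_P(1))A_k/A_{K_T}$, uniformly over observed $k>K_T$. ∎

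### 2.5 Related work

The closest work is [16], which supplies the model and the problem. Gao et al. [8] proved that (1) is consistent at each fixed degree in PA trees. Snapshot estimators have also been analysed for parametric trees [7] and for directed linear PA with constant step probabilities [19]. Gao and van der Vaart [6] obtained a root-$n$ snapshot estimator for affine PA when the numbers of edges per new node are i.i.d. with a known law. They conjectured that degrees alone cannot give this rate when the law is unknown. Their model uses total degree, and Theorem 2 does not decide that conjecture. The effect of arrival times on PA graphs is studied in [1, 4].

Formula (2) is modelled on the two-snapshot estimator of Jeong et al. [11]. Hartle and Krapivsky [9] computed that, in the limiting Barabási–Albert tree, a node of large degree $k$ has about $k/2$ leaf neighbours. This is an instance of the proportionality behind Theorem 1. Hui and Wang [10] use the degrees of the neighbours of hubs to distinguish random graph models.

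Equation (6) extends the rate equations for degree correlations of Krapivsky and Redner [12] to longer paths. The idea of eliminating a nuisance by linear relations appears in Lake's phylogenetic invariants [13] and in Bonhomme's functional differencing [5].

## 3 Conclusion

Neither the waterfall nor an unknown node rate prevents the measurement of PA from one snapshot. Edges sent by nodes of degree zero reveal the PA function up to the maximum degree. In citation networks, path counts reveal each fixed value at the parametric rate.

Several questions remain. Theorem 1 gives no rate and excludes bounded PA functions. We expect its convergence to be slow under weak PA, where even the largest degrees are small. The path length $L$ in Theorem 2 comes from a compactness argument, and we do not know how small it can be. We also do not know whether the rate $T^{-1/2}$ is attainable for other source rules, such as uniformly random sources. Finally, our results are theoretical, and we have not evaluated the estimators on data.

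## Appendix A. Growth estimates

The network $G_t$ has $t+1$ nodes and edges in total, so (a) gives

$$N(t)/\Lambda\le H(t)\le\Lambda(t+1).$$

By (b), among any $j$ consecutive steps the number of each kind stochastically dominates a ${\rm Bin}(\lfloor j/\Lambda\rfloor,1/2)$ variable. In particular,

$$\mathbb EH(t)^{-q}\le C_qt^{-q}\qquad(q>0).\tag{8}$$

Put $h_t=1/H(t)$ for an edge step and $h_t=0$ for a node step. Then $\tau_{t+1}-\tau_t=h_t\omega_t$, where the $\omega_t$ are independent standard exponentials, independent of the discrete process. Chernoff bounds show that for $1\le j\le t$, with probability at least $1-Ce^{-cj}$,

$$\begin{gathered}N(t)\ge ct,\qquad cj/t\le\tau_{t+j}-\tau_t\le Cj/t,\\ \text{steps }t,\dots,t+j-1\text{ include at least }cj\text{ of each kind.}\end{gathered}\tag{9}$$

Hence $\tau_t\to\infty$ almost surely. Applying (9) to finitely many blocks gives, for each fixed $\theta\in(0,1)$ and with probability tending to one,

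$$c\log(1/\theta)\le\tau-\tau_{\lfloor\theta T\rfloor}\le C\log(1/\theta).\tag{10}$$

Let $\mathcal N(r)=\#\{v:b_v\le r\}$ and $W(r)=\sum_{v:b_v\le r}e^{-(r-b_v)}$. For each $\varepsilon>0$ there is $\Gamma$ such that, with probability at least $1-\varepsilon$,

$$\tau_t\le\Gamma\log(t+1)\ \text{ for all }t,\qquad\mathcal N(r+4)\le\Gamma(W(r)+1)\ \text{ for all }r\in\mathbb R.\tag{11}$$

To see this, choose $i_0$ so that, with probability at least $1-\varepsilon/2$, (9) holds with $j=t=2^i$ for all $i\ge i_0$. The first claim follows because $\tau_{2^{i_0}}\le\Lambda\sum_{t<2^{i_0}}\omega_t$ is bounded in probability.

For the second, let $m=\lceil4/c\rceil$ and suppose that $\tau_{2^{i+1}}\le r<\tau_{2^{i+2}}$ with $i\ge i_0$. The nodes born in steps $2^i,\dots,2^{i+1}-1$ give $W(r)\ge ce^{-2C}2^i$. Also $r+4<\tau_{2^{i+2+m}}$, so $\mathcal N(r+4)\le2^{i+2+m}+1$. For $r<\tau_{2^{i_0+1}}$, the same argument bounds $\mathcal N(r+4)$ by a constant.

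## Appendix B. Proof of Lemma 1

By (b), a node of degree zero in $G_i$ receives an edge in the next $\Lambda$ steps with conditional probability at least $1/(2\Lambda(i+\Lambda))$. Hence a given node of $G_{t+1}$ has degree zero in $G_{t_2}$ with conditional probability at most $C(t/t_2)^c$. For $t_1\le t_2$ put

$$J(t_1,t_2)=\int_0^{\tau_{t_1}}Z_{\tau_{t_2}}\,dr=\sum_{t<t_1}h_t\omega_t\mathbf 1\{\text{the source of step }t\text{ has degree }0\text{ in }G_{t_2}\}.$$

By (8),

$$\mathbb EJ(t_1,t_2)\le C\sum_{t<t_1}t^{-1}(t/t_2)^c\le C(t_1/t_2)^c.\tag{12}$$

With the constants of (10), take $\theta_0=e^{-1/c}$, $\theta<\theta_0$ and $M=C\log(1/\theta)$. With probability tending to one, the first integral in (3) is at most $J(\lfloor\theta T\rfloor,\lfloor\theta_0T\rfloor)$. For small $\theta$, (12) and Markov's inequality give the first bound with probability at least $1-\delta/2$.

Next take $t=\lfloor e^{-\eta/c}T\rfloor$. By (10), with probability tending to one, $\tau_t\le\tau-\eta$ and $\tau+\eta\le\tau_t+C'\eta$. The second integral in (3) is then at most

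$$C'\eta+\int_0^{\tau_t}(Z_{\tau_t}-Z_{\tau_t+C'\eta})\,dr .$$

Given the ordinary history at time $\tau_t$, each node of degree zero receives an edge within time $C'\eta$ with probability at most $C'\eta$. The last integral therefore has mean at most $C'\eta\,\mathbb EJ(t,t)\le C\eta$. For small $\eta$, this gives the second bound with probability at least $1-\delta/2$.

Finally, suppose that $U\ge\delta T$. At least $\delta T/2$ counted edges come from steps $t\ge\delta T/2$, and each of these steps has $h_t\ge1/(\Lambda T)$. This set of steps is independent of the $\omega_t$. By the law of large numbers, their total duration is at least $\delta/(4\Lambda)$ outside an event of vanishing probability. By (10), they lie within time $C\log(2/\delta)$ of $\tau$, again outside such an event. This bounds $c_T$ from below. ∎

## Appendix C. Proof of Lemma 2

For $k\ge2$, let $S=\sum_{j=1}^{k-1}\xi_j/A_j$, where the $\xi_j$ are fresh standard exponentials. Put

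$$m_k(s)=\mathbb E_S\,\mathcal N(s+2-S),$$

where only $S$ is averaged. This random quantity measures how many nodes could reach degree $k$ by about time $s$. We bound the selection effect in terms of $m_k$, and then compare $m_k$ with $n_k$.

**Step 1: an exponential inequality.** Fix $s\ge0$, $k\ge2$, $\theta\in[-1,1]$, $y>0$ and a $\mathcal G$-predictable $\{0,1\}$-valued process $Z$. For $r\ge b'_v$ put

$$\Phi_v(r)=\theta\int_{(b'_v,r]}Z\,dD_v-(e^\theta-1)\int_{b'_v}^rZA_{D_v}\,dr'.$$

Let $\sigma=\min\big(s+1,\ \inf\{r:|e^\theta-1|\int_0^rZ>1\}\big)$. We claim that, with probability at least $1-e^{-y}$,

$$\sum_{v:D_v(r)=k}\big(\Phi_v(r)-3\log k\big)\le k^{-3}m_k(s)+y\qquad\text{for all }r\le\sigma.\tag{13}$$

Let $F(j,x)$ be the probability that a birth process with rates $A$, started at $j$, is at least $k$ at time $x\ge0$. The backward equation is

$$\partial_xF(j,x)=A_j\big(F(j+1,x)-F(j,x)\big).$$

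For $b'_v\le r\le\sigma$ define

$$x_v(r)=s+2-r-(e^\theta-1)\int_{b'_v}^rZ\ge0,\qquad Y_v(r)=k^{-3}e^{\Phi_v(r)}F(D_v(r),x_v(r)).$$

Write $j=D_v(r)$ and $\psi=e^{\theta Z(r)}=1+(e^\theta-1)Z(r)$. The drift of $Y_v$, including the compensator of its jumps, is $k^{-3}e^{\Phi_v}$ times

$$-(\psi-1)A_jF(j,x_v)-\psi\,\partial_xF(j,x_v)+A_j\big(\psi F(j+1,x_v)-F(j,x_v)\big)=0 .$$

So each $Y_v$ is a local martingale of finite variation from time $b'_v$ on. No two of them jump together, and finitely many start in any bounded interval. Hence

$$\prod_{v:b'_v\le r}\frac{1+Y_v(r)}{1+Y_v(b'_v)},$$

stopped at $\sigma$, is a positive local martingale starting at $1$. By the maximal inequality, it stays below $e^y$ with probability at least $1-e^{-y}$.

If $D_v(r)=k$, then $\log(1+Y_v(r))\ge\Phi_v(r)-3\log k$. For the other nodes, $\log(1+Y_v(r))\ge0$. Moreover,

$$\sum_v\log(1+Y_v(b'_v))\le k^{-3}\sum_v\mathbb P_S(S\le s+2-b'_v)\le k^{-3}m_k(s).$$

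Taking logarithms of the product proves (13).

**Step 2: a lower bound for $n_k$.** Let $\pi_k(x)$ be the probability that a node of age $x$ has degree $k$, with $\pi_k(x)=0$ for $x<0$. For fixed $s'$, let $V$ count the nodes whose degree is $k$ throughout $[s',s'+1/A_k]$.

The birth time $b_v$ is determined by the randomness of the schedule and the waiting times of the earlier nodes. Given all of these, $v$ is counted in $V$ with probability $q_v=e^{-1}\pi_k(s'-b_v)$. Revealing the nodes in order of birth gives

$$\mathbb E\exp\Big((1-e^{-1})\sum_vq_v-V\Big)\le1 .$$

Thus $\sum_v\pi_k(s'-b_v)\le5(V+y)$ with probability at least $1-e^{-y}$.

The function $A_k\pi_k$ is the density of the time needed to reach degree $k+1$. This time has the law of $\xi_0+S'$, where $S'=S+\xi_k/A_k$. Integrating out $\xi_0$, we obtain on the same event

$$\mathbb E_{S'}W(s'-S')=A_k\sum_v\pi_k(s'-b_v)\le5A_k(V+y).\tag{14}$$

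**Step 3: all degrees at once.** Fix $\varepsilon>0$ and take $\Gamma$ from (11). Choose $z\ge1$ such that the process $Z$ of the lemma satisfies $\mathbb P(\int_0^\tau Z>z)\le\varepsilon$ for large $T$. Fix $0<\theta\le1/(2z)$, and let $y_k=4\log(k\log T)$.

Apply (13) to $Z^{(s)}$ with parameters $\pm\theta$, and apply (14), always with $y=y_k$. Do so for every $k\ge2$, and for every multiple $s$ of $\eta$ and every multiple $s'$ of $1/A_k$ in $[0,\Gamma\log(T+1)]$. The total failure probability is

$$O\Big(\sum_{k\ge2}(k\log T)(k\log T)^{-4}\Big)=o(1).$$

We work on the event that all these bounds hold, together with (11), $N(T)\ge cT$ and $\int_0^\tau Z\le z$. Its probability is at least $1-2\varepsilon-o(1)$.

Choose $s'$ with $s'\le\tau<s'+1/A_k$, so that $V\le n_k$. Since $A_k\ge1$, we have $s'+4-S'\ge\tau+2-S$ whenever $\xi_k\le1$. This last event has probability greater than $1/2$ and is independent of $S$. By (11) and (14),

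$$m_k(\tau)\le2\,\mathbb E_{S'}\mathcal N(s'+4-S')\le12\Gamma A_k(n_k+y_k).\tag{15}$$

If $2\le k\le\sqrt{\log T}$, then

$$m_k(\tau)\ge N(T)\,\mathbb P(S\le2)\ge cT/k!=T^{1-o(1)}.$$

For large $T$, (15) then gives $n_k\ge\sqrt T\ge y_k$. As $\varepsilon$ is arbitrary, this proves the last assertion of the lemma. If $k>\sqrt{\log T}$, then $y_k\le12\log k$. In both cases every observed $k\ge2$ satisfies

$$y_k\le12\,n_k\log k .$$

By (15) and (a), it follows that $k^{-3}m_k(\tau)\le n_k$ for all observed $k\ge k_T$, once $T$ is large.

For $s=\eta\lfloor\tau/\eta\rfloor$ we have $m_k(s)\le m_k(\tau)$. We also have $\tau\le\sigma$, because $|e^{\pm\theta}-1|\le2\theta$. So (13) gives, for both signs,

$$\pm\theta\,\bar U_k[Z]-(e^{\pm\theta}-1)\int_0^\tau Zf_k\le\frac{16\log k}{A_k}.$$

Since $|e^{\pm\theta}-1\mp\theta|\le\theta^2$,

$$\Big|\bar U_k[Z]-\int_0^\tau Zf_k\Big|\le\theta z+\frac{16\log k}{\theta A_k}.$$

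By (c), the last term tends to zero uniformly over $k\ge k_T$. Letting $\theta\to0$ and then $\varepsilon\to0$ completes the proof. ∎

## Appendix D. Proof of Lemma 3

**Paths through a node.** Let $\beta_v$ be the number of paths counted in $X(t)$ that contain $v$, and put $\Theta_t=\sum_v\beta_v^2/H(t)$. We first show that

$$\mathbb E\Theta_t^2\le C.\tag{16}$$

Let $o_v$ be the number of edges that $v$ ever sends. By (b), $\mathbb P(o_v\ge j)\le2^{-\lfloor j/\Lambda\rfloor}$. Let $\beta_{v,j}$ count the directed walks of length $j$ in $G_t$ that start at $v$ and afterwards visit only nodes of degree at most $K$. For $q\ge1$,

$$\beta_{v,j}^q\le o_v^{q-1}\sum_{v\to x}\beta_{x,j-1}^q\le o_v^{2q-1}+\sum_{v\to x}\beta_{x,j-1}^{2q},$$

where the sums run over the edges from $v$ to nodes $x$ of degree at most $K$. Summing over $v$,

$$\sum_v\beta_{v,j}^q\le\sum_vo_v^{2q-1}+K\sum_x\beta_{x,j-1}^{2q}.$$

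The part of a counted path that leads into $v$ can be chosen in at most $LK^L$ ways, so $\beta_v\le C\sum_{j<L}\beta_{v,j}$. Iterating the last display down to $\beta_{x,0}=1$ gives $\sum_v\beta_v^2\le C\sum_{v\le t+1}(1+o_v)^q$ for some $q=q(L)$. The fourth moment of this sum is $O(t^4)$. Now (16) follows from (8) and the Cauchy–Schwarz inequality.

**One step.** Consider an edge step with source $u$ and destination $v$. The newest node $u$ has no incoming edges other than loops, so it can only be the last node of a path. Existing paths through $v$ have one letter raised. If $v\ne u$, each path whose last node is $v$ is also extended by $u$. No other paths are created. In particular, $|X(t+1)-X(t)|\le3\beta_v$.

Suppose that $u$ has degree zero. By (6), the conditional mean increment is $X(t)Q_A/H(t)$, apart from the extensions that are missing when $v=u$. These contribute an error of at most $\beta_u/H(t)$.

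If $u$ has a loop, the error is at most $C|X(t)|/H(t)$. Call this event $\mathcal E_t$. It requires a first loop at some step $i<t$ and no node step after it. Therefore

$$\mathbb P(\mathcal E_t)\le C\sum_{i<t}\mathbb E[1/H(i)]\,2^{-(t-i)/\Lambda}\le C/t .$$

Using $e^{h_tQ_A}=I+h_tQ_A+O(h_t^2)$, we can write

$$X(t+1)=X(t)e^{h_tQ_A}+\mathbf e\,\mathbf 1\{t\text{ is a node step}\}+\mu_t+\rho_t,\tag{17}$$

where the $\mu_t$ are martingale differences with $\mathbb E|\mu_t|^2\le C\,\mathbb E\Theta_t\le C$. Since $|X(t)|\le\sum_v\beta_v^2$, the remainder satisfies

$$|\rho_t|\le C\big(\Theta_t^{1/2}H(t)^{-1/2}+\Theta_t\mathbf 1_{\mathcal E_t}+\Theta_t/H(t)\big).$$

By (8), (16) and the Cauchy–Schwarz inequality, $\mathbb E|\rho_t|\le Ct^{-1/2}$.

**Summation.** Let $s_t=\sum_{i<t}h_i$, and let $G_{t_v}$ be the first network containing $v$. Define

$$\nu_T=\frac1T\sum_{v\in G_T}\delta_{s_T-s_{t_v}}.$$

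Iterating (17) from $X(1)=2\mathbf e$ gives

$$X(T)-T\int P_A\,d\nu_T=\sum_{t<T}(\mu_t+\rho_t)\,e^{(s_T-s_{t+1})Q_A}.$$

The matrices on the right depend on the future. However, $s_t$ is monotone, and $s\mapsto e^{sQ_A}$ has total variation at most $C$ on $[0,\infty)$. Summation by parts therefore bounds the right side, on every sample path, by

$$C\max_{t<T}\Big|\sum_{i\le t}\mu_i\Big|+C\sum_{t<T}|\rho_t|.$$

By Doob's inequality, this has mean $O(\sqrt T)$.

The total mass of $\nu_T$ is at most $2$. By (9), outside an event of probability $Ce^{-cT}$, we have $N(\lfloor T/4\rfloor)\ge cT$, at least $cT$ nodes arrive between steps $T/4$ and $T/2$, and at least $cT$ edges arrive afterwards. Each of these nodes has $c\le s_T-s_{t_v}\le C$, with constants depending only on $\Lambda$. This gives the required $\kappa$. ∎

## Appendix E. Proof of Lemma 4

Put $R=4K+2$ and $d=|\mathcal W_R|$. Let $\rho={\rm dist}(\int P_A\,d\nu,V_B)$, computed on $\mathcal W_L$. Below, the matrices $Q$ act on the smaller set $\mathcal W_R$, and $V'_B$ is the space $V_B$ for that set. Steps 1 and 2 show that each vector $\mathbf eQ_A^i$ is close to $V'_B$. Step 3 shows that this forces $B$ to be close to $A$.

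**Step 1: prefixing a word by ones.** By (6), the vector $\varphi(s)=(P_A(s)_{(1,w)})_w$ solves

$$\varphi'=\varphi(Q_A-A_1I)+e^{-s}\mathbf e,\qquad\varphi(0)=0 .$$

This holds for words $w$ of any bounded length. Hence $P_A(\cdot)_{(1,w)}=\mathcal I_AP_A(\cdot)_w$, where

$$(\mathcal I_Ag)(s)=\int_0^se^{-(s-u)}e^{-A_1u}g(u)\,du .$$

For $1\le\ell\le L-R$, define the coordinate projection $\Sigma_\ell:\mathbb R^{\mathcal W_L}\to\mathbb R^{\mathcal W_R}$ by $(\Sigma_\ell x)_w=x_{(1^\ell,w)}$, where $1^\ell$ denotes $\ell$ ones. Then $\Sigma_\ell P_A=\mathcal I_A^\ell P_A$. The same identity for $B$ shows that $\Sigma_\ell V_B\subset V_B'$.

Let $F$ be a unit column vector orthogonal to $V'_B$, and put $g(s)=P_A(s)F$. It follows that

$$\Big|\int\mathcal I_A^\ell g\,d\nu\Big|\le\rho\qquad(1\le\ell\le L-R).\tag{18}$$

**Step 2: finitely many prefixes determine $g$.** We claim that there are $\ell_0$ and $C$ such that, for all $A\in\mathcal A$, all $\nu\in\mathcal M_\kappa$ and all functions $g=P_AF$ with $F\in\mathbb R^{\mathcal W_R}$,

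$$\max_{i<d}|g^{(i)}(0)|\le C\max_{1\le\ell\le\ell_0}\Big|\int\mathcal I_A^\ell g\,d\nu\Big|.\tag{19}$$

Suppose not. Then there are $A^{(j)}$, $\nu_j$ and $g_j$ for which the left side equals $1$, while the integrals are at most $1/j$ in absolute value for all $\ell\le j$.

By the Cayley–Hamilton theorem, $g_j$ solves a monic linear differential equation of order $d$, with bounded coefficients and real characteristic roots at most $-1/\Lambda$. Thus the $g_j$ decay exponentially, uniformly in $j$. So do the functions $\mathcal I^\ell_{A^{(j)}}g_j$ for each fixed $\ell$.

Pass to a subsequence along which $A^{(j)}\to A$, the initial data of $g_j$ converge, and $\nu_j\to\nu$ vaguely. Then $\nu\in\mathcal M_\kappa$, and $g_j$ converges uniformly to a bounded analytic function $g\not\equiv0$. In the limit, $\int\mathcal I_A^\ell g\,d\nu=0$ for every $\ell\ge1$. With $y(u)=(1-e^{-A_1u})/A_1$, the formula for repeated integration turns this into

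$$\int\!\!\int_0^se^{-(s-u)}\big(y(s)-y(u)\big)^{\ell-1}g(u)\,dy(u)\,\nu(ds)=0\qquad(\ell\ge1).\tag{20}$$

After a change of sign, $g>0$ on some interval $(0,u_0]$ with $u_0<\kappa$. Put $y_0=y(u_0)$, and let $y^*>y_0$ be the supremum of $y$ on the support of $\nu$.

The region $u>u_0$ contributes $O((y^*-y_0)^{\ell-1})$ to (20). On the region $u\le u_0$, the integrand is non-negative. The part of it with $y(u)<y_0/4$ and $y(s)>y^*-y_0/4$ has positive measure. It contributes at least $c\,(y^*-y_0/2)^{\ell-1}$, with $c>0$ independent of $\ell$. So the left side of (20) is positive for large $\ell$. This contradiction proves (19).

Set $L_0=R+\ell_0$. Since $g^{(i)}(0)=\mathbf eQ_A^iF$, (18) and (19) give

$${\rm dist}(\mathbf eQ_A^i,V'_B)\le C\rho\tag{21}$$

for $i<d$. By the Cayley–Hamilton theorem, (21) also holds for all $i\le R+K+1$.

**Step 3: a dimension count.** The diagonal entry of $Q_B$ at a word is $-\sum_iB_{k_i}$, which depends only on the multiset of its letters. A multiset is specified by its number of ones, its letter above $1$ if there is one, and the presence of a zero. So at most $p=2K(R+1)$ multisets occur in $\mathcal W_R$.

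Consider the product of the matrices $Q_B+(\sum_iB_{k_i})I$ over the multisets with letter sum $j$. It maps vectors supported on sums at least $j$ to vectors supported on sums at least $j+1$. The product over all multisets is therefore zero, and

$$\dim V_B'\le p.\tag{22}$$

The matrix $Q_\Delta$ is defined by (6) for any $\Delta\in\mathbb R^{K+1}$ and is linear in $\Delta$. For $A,B\in\mathcal A$, let $\mathbf M(A,B,\Delta)$ be the matrix with rows

$$\mathbf eQ_A^iQ_\Delta Q_B^l\qquad(0\le i,l\le R+K).$$

We claim that its rank exceeds $p$ whenever $\Delta_0=0$ and $\Delta\ne0$.

Let $j\ge1$ be the first index with $\Delta_j\ne0$, and put $J=\min(j+1,K)\ge2$. For $1\le q\le m\le R-1$, select the column

$$w(q,m)=(1^{q-1},J,1^{m-q},0),$$

whose letter sum is $m+J-1$. Pair it with the row having $l=m-q$ and

$$i=q+J-2\ \text{ if }j<K,\qquad i=q+J-1\ \text{ if }j=K.$$

When $j=K$, the matrix $Q_\Delta$ is $-\Delta_K$ times the projection onto the words containing $K$. In both cases, then, exactly $m+J-1$ factors in this row are able to raise the letter sum. Consider the entry of the row in column $w(q',m')$.

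- If $m'>m$, the entry is zero, because the letter sum is too large.
- If $m'=m$, every factor that can raise the sum must do so. When $j<K$, the factor $Q_\Delta$ must raise a letter from $J-1$ to $J$. In both cases, the word present just after $Q_\Delta$ acts has sum $q+J-1$ and contains $J$. That letter is in position $q'$ and is preceded by $q'-1$ ones. Hence the entry is zero if $q'>q$.
- If $(q',m')=(q,m)$, all contributing terms have the same sign. At least one exists: extend $(0)$ to $(1^q,0)$, raise the $q$th letter to $J$, and extend $m-q$ more times. So the entry is non-zero.

The selected submatrix is triangular with non-zero diagonal. Its size is $R(R-1)/2=8K^2+6K+1=p+1$, which proves the claim.

By continuity, compactness and linearity in $\Delta$, the $(p+1)$th largest singular value of $\mathbf M(A,B,\Delta)$ is at least $c|\Delta|$ for all $A,B\in\mathcal A$ and all $\Delta$ with $\Delta_0=0$.

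Now take $\Delta=A-B$. The rows of $\mathbf M$ become

$$\mathbf eQ_A^{i+1}Q_B^l-\mathbf eQ_A^iQ_B^{l+1}.$$

Since $V'_B$ is invariant under $Q_B$, (21) places each row within $C\rho$ of $V'_B$. By (22), $\mathbf M$ is within $C\rho$ of a matrix of rank at most $p$. Its $(p+1)$th singular value is therefore at most $C\rho$, and $c|A-B|\le C\rho$. ∎

## References

1. Alves, C., Ribeiro, R. & Sanchis, R. (2021) Preferential attachment random graphs with edge-step functions. *J. Theoret. Probab.*, **34**, 438–476.
2. Athreya, K. B. & Karlin, S. (1968) Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.*, **39**, 1801–1817.
3. Barabási, A.-L. & Albert, R. (1999) Emergence of scaling in random networks. *Science*, **286**, 509–512.
4. Bloem-Reddy, B. & Orbanz, P. (2017) Preferential attachment and vertex arrival times. arXiv:1710.02159.
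5. Bonhomme, S. (2012) Functional differencing. *Econometrica*, **80**, 1337–1385.
6. Gao, F. & van der Vaart, A. (2017) On the asymptotic normality of estimating the affine preferential attachment network models with random initial degrees. *Stochastic Process. Appl.*, **127**, 3754–3775.
7. Gao, F. & van der Vaart, A. (2021) Statistical inference in parametric preferential attachment trees. arXiv:2111.00832.
8. Gao, F., van der Vaart, A., Castro, R. & van der Hofstad, R. (2017) Consistent estimation in general sublinear preferential attachment trees. *Electron. J. Statist.*, **11**, 3979–3999.
9. Hartle, H. & Krapivsky, P. L. (2026) Leaves of preferential attachment trees. arXiv:2602.01021.
10. Hui, Q. & Wang, T. (2026) Hub neighbor-degree diagnostics for sparse random graphs. arXiv:2607.26624.
11. Jeong, H., Néda, Z. & Barabási, A.-L. (2003) Measuring preferential attachment in evolving networks. *Europhys. Lett.*, **61**, 567–572.
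12. Krapivsky, P. L. & Redner, S. (2001) Organization of growing random networks. *Phys. Rev. E*, **63**, 066123.
13. Lake, J. A. (1987) A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. *Mol. Biol. Evol.*, **4**, 167–191.
14. Newman, M. E. J. (2001) Clustering and preferential attachment in growing networks. *Phys. Rev. E*, **64**, 025102.
15. Pham, T., Sheridan, P. & Shimodaira, H. (2015) PAFit: a statistical method for measuring preferential attachment in temporal complex networks. *PLOS ONE*, **10**, e0137796.
16. Pham, T., Sheridan, P. & Shimodaira, H. (2021) Nonparametric estimation of the preferential attachment function from one network snapshot. arXiv:2103.01750.
17. Price, D. de S. (1976) A general theory of bibliometric and other cumulative advantage processes. *J. Amer. Soc. Inform. Sci.*, **27**, 292–306.
18. Rudas, A., Tóth, B. & Valkó, B. (2007) Random trees and general branching processes. *Random Structures Algorithms*, **31**, 186–202.
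19. Wan, P., Wang, T., Davis, R. A. & Resnick, S. I. (2017) Fitting the linear preferential attachment model. *Electron. J. Statist.*, **11**, 3738–3780.
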